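# Mixing-Free Statistical Guarantees for Random Echo State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir with long memory mixes slowly, and existing theory charges for this: with contraction gap $\kappa$, a training trajectory of length $T$ counts as about $\kappa T$ samples. We prove that wide random echo state networks do not pay this charge. We allow Gaussian or orthogonal recurrent weights, i.i.d. unit-norm inputs, and activations such as tanh and ReLU. One trajectory then satisfies the same covariance bound as $T/\mathrm{polylog}(T)$ independent runs, in the ordered, critical and chaotic regimes alike. Width polynomial in the length of the run always suffices. For contractive orthogonal networks, width polynomial in $1/\kappa$ and $\log T$ suffices, so the trajectory may be far longer than the network is wide. Ridge readouts consequently attain the independent-sample risk bound on realizable targets. Other contractive reservoirs do have effective sample size $\kappa T$, so mixing rates cannot explain the result. The main tool is a covariance inequality that depends on how many past inputs interact in a feature and is independent of their delays.

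## 1 Introduction

An echo state network (ESN) is a fixed random recurrent network with a linear readout fitted along one trajectory [8]. Its gain is commonly placed near the boundary of stability, where the state retains the most history [1]. Successive states are then strongly dependent. This raises a basic question: *does memory have to be paid for with data?*

**Known bounds and the open question.** Risk bounds for reservoirs under weak dependence were developed in [6]. Building on curvature methods [9], Singh and Raman [18] showed that a contractive reservoir with gap $\kappa$ has effective sample size at least $\kappa T$. For $N$ features their excess risk bound scales as $N/(\kappa T)$, and they propose budgeting criticality against training length. They leave open whether this penalty is necessary.

**Closely related theory.** Recent matrix inequalities for positively curved chains retain the factor $1/\kappa$ [22], and recent single-trajectory kernel bounds depend on the relaxation time [10]. For Markovian regression, some dependence of this kind is unavoidable in the worst case [14]. Ziemann, Tu, Pappas and Matni [23] remove the mixing time from the leading term of the risk, but it still multiplies the complexity in their minimum sample size. Without mixing, nearly optimal bounds are known for Toeplitz designs, which are linear in the input [12, 17]. For second-order Volterra filters, [11] gives a sample size quadratic in the sparsity. These results do not cover a nonlinear recurrent network, whose features involve all delays and all degrees.

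**Our viewpoint: interaction order in place of mixing time.** Mixing measures how long an input stays in the state. We measure how many different inputs interact in one feature. In a wide random ESN this number is effectively logarithmic, however long the memory is.

**The argument in brief.** Inner products of states are close to a recurrent kernel [5, 7, 20]. We quantify this at every gain by the conditioning method of [3]. As for deep feedforward networks [13], the kernel is the generating function of a branching process. Terms involving many delays are negligible between distinct states.

For the remaining terms we use the matrix Efron–Stein inequality of Paulin, Mackey and Tropp [15] in a self-bounding argument in the spirit of Rudelson [16]. The new step is a recursion that controls the variance through features of smaller mass and sets of fewer sample times. Classical blocking [21] then removes the need for the width to grow polynomially with $T$.

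**Contributions.**

- **Concentration without mixing.** Features that each involve at most $d$ inputs, at arbitrary delays, concentrate at the independent-sample rate up to a factor polynomial in $d$ and $\log T$ (Theorem 3.1).
- **Effective sample size of random ESNs.** It is at least $T/\mathrm{polylog}(T)$ at every gain (Theorem 4.3). For contractive orthogonal networks this holds even when $T$ is much larger than $N$ (Theorem 4.4).
- **Readout guarantees.** For realizable targets, the ridge bound contains no mixing parameter. For general targets, memory enters additively (Corollaries 5.1 and 5.2).
- **A separation.** Another reservoir with the same contraction constant forces risk of order $1/(\kappa T)$ on every estimator (Proposition 5.3).

## 2 Setting and Covariance Preliminaries

The letter $C$ denotes sufficiently large absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. Proofs are in Appendix A.

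### 2.1 Random reservoirs driven by stochastic inputs

We study
$$x_t=h(gWx_{t-1}+\sigma Uu_t+\sigma_b b)\in\mathbb R^N ,$$
with gain $g\ge0$, input strength $\sigma>0$ and bias strength $\sigma_b\ge0$.

**Assumption 2.1.**

1. **(Weights)** $W$ has i.i.d. $\mathcal N(0,1/N)$ entries or is Haar orthogonal. The entries of $U\in\mathbb R^{N\times r}$ and $b$ are i.i.d. standard Gaussian, with $r\le N$. The three are independent.
2. **(Inputs)** The $u_t$ are i.i.d. unit vectors, independent of the weights, and $\eta:=1-\|\mathbb E u_0u_0^\top\|>0$.
3. **(Activation)** $h$ is nondecreasing and 1-Lipschitz, $h(0)=0$, and $|h(sz)|\le s|h(z)|$ for $s\ge1$.
4. **(Scale)** Some $\rho>0$ satisfies $\rho=\mathbb E\,h(\sqrt v\,\zeta)^2$, where $v=g^2\rho+\sigma^2+\sigma_b^2$ and $\zeta\sim\mathcal N(0,1)$.

A finite alphabet with law $\nu$ and one-hot coding has $\eta=1-\max_s\nu(s)$. A real input $s$ can be coded as $(\cos s,\sin s)$. Item 3 covers tanh, hard tanh, ReLU and the identity. For nonzero $h$, item 4 follows from the intermediate value theorem if $h$ is bounded or $g<1$.

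### 2.2 Normalized features and the learning objects

Define
$$\phi_t=\frac{x_t}{\sqrt{N\rho}},\quad \bar h(z)=\frac{h(\sqrt v z)}{\sqrt\rho},\quad \Lambda=\sqrt{\frac v\rho},\quad(\alpha,\beta,\gamma)=\frac{(g^2\rho,\sigma^2,\sigma_b^2)}{v}.$$
Then $\alpha+\beta+\gamma=1$, $\mathbb E\bar h(\zeta)^2=1$, the function $\bar h$ is $\Lambda$-Lipschitz, and
$$\phi_t=N^{-1/2}\,\bar h\big(\sqrt{\alpha N}\,W\phi_{t-1}+\sqrt\beta\,Uu_t+\sqrt\gamma\,b\big).\tag{1}$$
Always $\Lambda\ge1$. For tanh, $\Lambda\le C(1+g+\sigma+\sigma_b)$, and for ReLU, $\Lambda=\sqrt2$.

The features $\phi_t$ have norm close to one. Our bounds therefore gain nothing from the fact that weak inputs produce small states.

A *run* starts from a feature vector drawn uniformly from the unit sphere, independently of everything else. The *age* of a state is the number of updates since the start. The training run starts at time $-t_0$, where $t_0$ is the washout. We compare
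$$G_T=\frac1T\sum_{t=1}^T\phi_t\phi_t^\top\qquad\text{and}\qquad G=\mathbb E[\phi_1\phi_1^\top\mid W,U,b].$$
Thus $G$ describes a fresh run of the same network.

### 2.3 A discrepancy between second moments

For positive semidefinite $A,B$, write $\|w\|_A^2=\langle w,Aw\rangle$ and
$$\Delta(A,B)=\sup_{\|w\|\le1}\big|\|w\|_A-\|w\|_B\big|,\qquad \epsilon_\lambda(A,B)=\|(B+\lambda)^{-1/2}(A-B)(B+\lambda)^{-1/2}\|.$$
The discrepancy $\Delta$ satisfies the triangle inequality. For $n$ independent unit vectors, the matrix Bernstein inequality gives $\Delta^2\lesssim\log(n/\delta)/n$ with probability $1-\delta$. Accordingly, we read $\Delta(G_T,G)^2\le1/T_{\rm eff}$ as saying that the effective sample size is at least $T_{\rm eff}$.

**Lemma 2.2 (Properties of the discrepancy).**

(a) $\Delta(A,B)^2\le\|A-B\|$.

(b) Under any probability measure, $\Delta(\mathbb E\phi\phi^\top,\mathbb E\phi'\phi'^\top)^2\le\mathbb E\|\phi-\phi'\|^2$.

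(c) $\epsilon_\lambda\le\Delta/\sqrt\lambda+\Delta^2/\lambda$. Conversely, suppose $\epsilon_\lambda\le\sqrt{\lambda_0/\lambda}$ for $\lambda=\lambda_0$ and for all $\lambda=2^j\lambda_0\le2\|B\|$ with $j\ge1$. Then $\Delta\le3\sqrt{\lambda_0}$.

(d) Consider two families of vectors of norm at most 2, each consisting of $T$ training vectors and $n\ge T$ test vectors. Suppose their Gram matrices differ by at most $\varepsilon$ in each off-diagonal entry. Then their discrepancies between training and test second moments differ by at most $2\sqrt{\varepsilon+2/T}$.

## 3 Concentration Without Mixing for Filters of Low Order

In this section $(u_t)_{t\in\mathbb Z}$ is i.i.d. in an arbitrary Polish space. A *filter of order $d$* is a countable orthogonal sum
$$\phi_t=\bigoplus_j f_j\big((u_{t-k})_{k\in I_j}\big),\qquad I_j\subset\mathbb N_0,\quad|I_j|\le d,$$
of measurable finite-dimensional blocks. Its *mass* is $\sum_j\sup\|f_j\|^2$. We put $G=\mathbb E\phi_0\phi_0^\top$ and define $G_T$ as before.

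**Theorem 3.1 (Delay-free covariance concentration).** *For every filter of order $d\ge1$ and mass at most one, with probability at least $1-\delta$,*
$$\Delta(G_T,G)^2\le\frac{C\,d^4\log^3(edT/\delta)}{T}.$$

**Interpretation.** The delays may exceed $T$, so the features need not mix at all during training. For example, take $p$ orthonormal features bounded by $B$, each involving at most $d$ inputs. All singular values of the normalized design matrix then lie within $CBd^2\sqrt{p\log^3(edT/\delta)/T}$ of one. The polynomial dependence on $d$ is essential below, where $d$ is of order $\log T$.

## 4 Effective Sample Size of Random Reservoirs

### 4.1 The recurrent kernel has logarithmic order

Let $\chi(\omega)=\mathbb E\bar h(\zeta)\bar h(\zeta')$ for standard Gaussians with correlation $\omega$. The Hermite expansion gives $\chi(\omega)=\sum_ja_j\omega^j$ with $a_j\ge0$ and $\sum_ja_j=1$. Set $Q_0=0$ and
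$$Q_n(z_0,\dots,z_{n-1})=\chi\big(\alpha Q_{n-1}(z_1,\dots,z_{n-1})+\beta z_0+\gamma\big).$$
For two states, $z_k$ denotes the inner product of the inputs that they received $k$ steps earlier. States are *distinct* if they belong to different runs or different times.

**Lemma 4.1 (Kernel approximation at every gain).** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $N\ge(2\Lambda m/\varepsilon)^C\log(1/\delta)$. Run one network twice, for at most $m$ steps, on fixed strings of unit inputs. With probability at least $1-\delta$, all states have norm at most 2, and any two distinct states satisfy*
$$|\langle\phi,\phi'\rangle-Q_n(z)|\le\varepsilon,$$
*where $n$ is the smaller of their ages.*

**Lemma 4.2 (Reduction to low order).** *For all $d,t_0\ge1$ there is a filter of order $d$ and mass at most one whose inner products $K(z)$ have the following property. For two distinct states with smaller age $n\ge t_0$, driven by one input stream or by two independent streams,*
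$$|Q_n(z)-K(z)|\le\min\{2^de^{-\beta t_0/4},\,g^{2t_0}\}+\mathrm{Rem},$$
*where $\mathrm{Rem}\ge0$ and $\mathbb E\,\mathrm{Rem}\le e^{-\eta d/2}$.*

### 4.2 Ordered, critical and chaotic reservoirs

Fix $\delta\in(0,1/2)$ and put $\ell=\log\big(e\Lambda T/(\eta\delta)\big)$.

**Theorem 4.3 (No mixing penalty at any gain).** *Under Assumption 2.1, suppose that*
$$t_0\ge C\ell\min\Big\{\frac1{\eta\beta},\frac1{(1-g)_+}\Big\},\qquad N\ge\big(\Lambda(T+t_0)\big)^C .$$
*Then, with probability at least $1-\delta$ over weights, initial state and inputs,*
$$\Delta(G_T,G)^2\le\frac{C\eta^{-4}\ell^7}{T}.$$

The memory length affects the required width and washout, but it does not enter the error bound. The washout needs no labels.

### 4.3 Contractive reservoirs and long trajectories

Now let $W$ be Haar orthogonal and $g=1-\kappa<1$. The update is a $g$-contraction, as in [18]. In this subsection $\phi_t$ is the stationary solution of (1). We write $\|\cdot\|_T$ for the root mean square over times $1,\dots,T$, and $\|\cdot\|_\pi$ for the stationary root mean square given the weights.

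A *target of memory $M$* is a time-invariant causal function $y_t\in[-1,1]$ of the inputs that lies uniformly within $T^{-1/2}$ of a function of the last $M$ inputs. It may depend on the weights, and the approximation is required only when $\|U\|,\|b\|\le3\sqrt N$. A bounded $L_y$-Lipschitz function of $\phi_t$ has memory $O\big(\kappa^{-1}\log(2+L_y\Lambda T/\kappa)\big)$.

**Theorem 4.4 (Stationary training and test errors).** *Under Assumption 2.1, let $M\ge C\kappa^{-1}(\ell+\log(1/\kappa))$ be an integer and let $N\ge(\Lambda M)^C$. For any target of memory $M$, with probability at least $1-\delta$, all $w\in\mathbb R^N$ and $s\in\mathbb R$ satisfy*
$$\Big|\|\langle w,\phi\rangle-sy\|_T-\|\langle w,\phi\rangle-sy\|_\pi\Big|^2\le\frac{C\eta^{-4}\ell^8\,(\|w\|^2+Ms^2)}{T}.$$
*In particular, $\Delta(G_T,G)^2\le C\eta^{-4}\ell^8/T$ for the stationary $G$ once $N\ge(2\Lambda\ell/\kappa)^C$.*

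**These networks can mix slowly.** For the identity activation, the $t$-step laws from $x$ and $x'$ are translates of each other. Their Wasserstein distance is exactly $(1-\kappa)^t\|x-x'\|$. Theorem 4.4 is therefore not a consequence of a hidden larger gap.

## 5 Readout Guarantees and Design Consequences

Put $\mathcal L=C\eta^{-4}\ell^8$. Let $\widehat w$ minimize $T^{-1}\sum_t(\langle w,\phi_t\rangle-y_t)^2+\lambda\|w\|^2$.

### 5.1 Ridge readouts

**Corollary 5.1 (Realizable targets).** *Let $y_t=\langle w_\star,\phi_t\rangle+\xi_t$. Assume the noise is centered, uncorrelated, of variance at most $\sigma_\xi^2$, and independent of everything else. On the event of Theorem 4.3 or 4.4, every $\lambda\ge\mathcal L/T$ satisfies*
$$\mathbb E_\xi\|\widehat w-w_\star\|_G^2\le2\lambda\|w_\star\|^2+\frac{3\sigma_\xi^2}{T}\operatorname{tr}\big[G(G+\lambda)^{-1}\big].$$

This is the usual bias–variance bound for independent samples [4]. Without noise it gives risk at most $2\mathcal L\|w_\star\|^2/T$.

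**Corollary 5.2 (General targets).** *Let $\mathcal R_\lambda(w)=\|\langle w,\phi\rangle-y\|_\pi^2+\lambda\|w\|^2$. On the event of Theorem 4.4, every $\lambda\ge16\mathcal L/T$ satisfies*
$$\mathcal R_\lambda(\widehat w)-\min_w\mathcal R_\lambda(w)\le\frac{16\mathcal L}{T}\Big(\frac1\lambda+M\Big).$$

For the Lipschitz state observables studied in [18], this is $(1/\lambda+1/\kappa)/T$ up to logarithms. The mixing time is added to the complexity term, whereas in [18] it multiplies it.

### 5.2 A reservoir that does pay for mixing

**Proposition 5.3 (The worst case is $\kappa T$).** *Let $T\ge m\ge2$ be integers and $\kappa=1/m$. There is a $(1-\kappa)$-contractive reservoir in a Euclidean unit ball, driven by i.i.d. uniform symbols, with the following property. Every estimator based on $T$ stationary noiseless observations has expected risk at least $1/(30\kappa T)$ for some unit-norm linear target.*

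With one-hot coding, the same input has $\eta\ge1/2$. A sufficiently wide random orthogonal ESN with the same contraction constant learns its own unit-norm readouts from that input with risk at most $2\mathcal L/T$.

**A design rule.** For a sufficiently wide random ESN with normalized features, $T\ge\mathcal L/\lambda$ labelled steps suffice for Corollary 5.1, whatever the gain. Longer memory calls for more neurons and a longer washout. At fixed $\lambda$ it does not raise this sample requirement.

## 6 Conclusion, Limitations, and Outlook

The law $T_{\rm eff}=\kappa T$ describes the worst contractive reservoir. Wide random ESNs have $T_{\rm eff}\ge T/\mathrm{polylog}(T)$, including those that mix slowly and those with no contraction certificate.

**Limitations and outlook.** The logarithmic powers and the width exponent are not optimized, so the theorems establish scaling laws and do not give practical numerical thresholds. Outside the contractive orthogonal case, we need width polynomial in $T$, and we test on a fresh run rather than under a stationary law. Unit-norm inputs and the absence of leak keep the preactivation variance constant; without them our kernel expansion does not apply. Appendix B treats Markov inputs. Finding the smallest width at which the mixing penalty disappears remains open.

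## A Complete Proofs

For a random scalar or matrix $Y$, write $[Y]_q=(\mathbb E\|Y\|^q)^{1/q}$.

### A.1 Covariance preliminaries

**Proof of Lemma 2.2.** Fix a unit vector $w$, and put $x=\|w\|_A$ and $y=\|w\|_B$. Part (a) follows from $|x-y|^2\le|x^2-y^2|$. Part (b) is Minkowski's inequality.

For (c),
$$|x^2-y^2|\le\Delta(2y+\Delta)\le(\Delta/\sqrt\lambda+\Delta^2/\lambda)(y^2+\lambda).$$
For the converse, if $y^2\le\lambda_0$ then $|x-y|^2\le|x^2-y^2|\le2\lambda_0$. Otherwise choose $\lambda=2^j\lambda_0\in[y^2,2y^2]$. Then $|x-y|\le|x^2-y^2|/y\le3\sqrt{\lambda_0}$.

For (d), divide training vectors by $\sqrt T$ and test vectors by $\sqrt n$. The resulting Gram matrices satisfy $\|\mathsf K-\mathsf K'\|\le2\varepsilon+4/T$, by a Frobenius bound on the off-diagonal part. The evaluations of readouts $\|w\|\le1$ form the image of the unit ball under $\mathsf K^{1/2}$. The discrepancy is the supremum over this image of the $\sqrt2$-Lipschitz function $|\|a_{\rm train}\|-\|a_{\rm test}\||$. Now use $\|\mathsf K^{1/2}-\mathsf K'^{1/2}\|\le\|\mathsf K-\mathsf K'\|^{1/2}$ [2, Theorem X.1.1]. ∎

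**Lemma A.1 (Matrix Efron–Stein).** *Let $X$ be a bounded centered symmetric matrix depending on finitely many independent variables. Obtain $X^{(s)}$ by taking variable $s$ from an independent copy of the sequence, and put $V=\sum_s(X-X^{(s)})^2$. If $q\ge1$ is an integer and $\operatorname{tr}V\le e^{3q}v_0$ for a constant $v_0$, then*
$$[X]_{2q}^2\le Cq\,([V]_q+v_0).$$

*Proof.* Let $V_0$ be the conditional expectation of $V/2$ given the original variables. Theorem 4.2 of [15] states that
$$(\mathbb E\operatorname{tr}X^{2q})^{1/q}\le2(2q-1)(\mathbb E\operatorname{tr}V_0^q)^{1/q}.$$
Apply Jensen's inequality and $\operatorname{tr}V^q\le\|V\|^{q-1}\operatorname{tr}V\le e^{3q}(\|V\|+v_0)^q$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Discard blocks of total mass at most $1/T$. By Lemma 2.2(b), it suffices to treat finitely many blocks. Let $q=\lceil\log(edT/\delta)\rceil$.

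*Step 1: two extremal constants.* For a filter $\phi$ and a finite set $J\subset\mathbb Z$, put
$$\psi_t=(G+I)^{-1/2}\phi_t,\qquad A_J(\phi)=\Big\|\sum_{t\in J}\psi_t\psi_t^\top\Big\|.$$
For real $0<p\le T$ and integer $1\le n\le T$, let $F(p,n)$ be the supremum of $[A_J(\phi)]_{2q}$. The supremum is over all input spaces and laws, all finite filters of order $d$ and mass at most $p$, and all $|J|\le n$. Since $A_J(\phi)\le np$, the constants
$$H=\sup_{p,n}\frac{(F(p,n)-2n)_+}{p},\qquad\Gamma=\max\Big\{1,\ \sup_{p,\ n\le2dp}\frac{F(p,n)}p\Big\}$$
are finite.

Fix such $\phi$ and $J$, and let $X=\sum_{t\in J}(\psi_t\psi_t^\top-\mathbb E\psi_t\psi_t^\top)$. We will prove
$$[X]_{2q}^2\le Cq\big((d^2+d\Gamma)np+d^2Hp^2\big).\tag{2}$$

*Step 2: differences are again filters.* Let $u'$ be an independent copy of $u$. Obtain $\phi_t^{(s)}$ by replacing $u_s$ with $u'_s$, and set
$$\partial_k\phi_t=\tfrac12\big(\phi_t-\phi_t^{(t-k)}\big).$$
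Let $\Pi_k$ project onto the blocks with $k\in I_j$, and let $p_k$ be their mass. Then $\partial_k\phi$ is a filter of the i.i.d. pairs $(u_t,u_t')$. It has order $d$, mass at most $p_k$, and values in the range of $\Pi_k$. Writing $G_k$ for its second moment, we have
$$\sum_kp_k\le dp,\qquad\sum_k\Pi_k\preceq dI,\qquad\sum_kG_k\preceq dG.\tag{3}$$

The first two bounds hold because $|I_j|\le d$. For the third, the orthogonal Hoeffding decomposition $\langle w,\phi_0\rangle=\sum_Sf_S$ contains only sets with $|S|\le d$. Hence $\sum_k\|w\|_{G_k}^2=\frac12\sum_S|S|\,\mathbb Ef_S^2\le d\|w\|_G^2$.

Define
$$\theta_k=2n\min(p_k,1)+Hp_k,\qquad Z=\max_{k:\,p_k>0}A_J(\partial_k\phi)/\theta_k.$$
If $p_k\le1$, the ratio is at most one deterministically. There are at most $dT$ other indices. For each of them the ratio has $L^{2q}$ norm at most one, by the definition of $H$. Thus $[Z]_{2q}\le(1+dT)^{1/2q}\le C$.

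Let $\Psi$ have columns $\psi_t$, and let $D_s$ have columns $(G+I)^{-1/2}\partial_{t-s}\phi_t$, for $t\in J$. Put $\Theta_s=\operatorname{diag}(\theta_{t-s})_{t\in J}$. Columns of $D_s$ with $\theta_{t-s}=0$ vanish, and we invert $\Theta_s$ on its support. Since $\sum_{t\in J}\partial_k\phi_t\,\partial_k\phi_t^\top\preceq A_J(\partial_k\phi)(G_k+\Pi_k)$, regrouping by $k=t-s$ and using (3) gives
$$\sum_sD_s\Theta_s^{-1}D_s^\top\preceq dZ\,I.\tag{4}$$

For fixed $s$, each block occurs in at most $d$ of the vectors $\partial_{t-s}\phi_t$. Cauchy–Schwarz within each block, together with $(G+I)^{-1}\preceq I$, gives
$$D_s^\top D_s\preceq d\operatorname{diag}(p_{t-s})_{t\in J}.\tag{5}$$

*Step 3: the variance.* Resampling $u_s$ changes $\Psi$ to $\Psi-2D_s$, so
$$X-X^{(s)}=2D_s\Psi^\top-4D_sD_s^\top+2\Psi D_s^\top.$$
Therefore $V\preceq C(V_1+V_2+V_3)$, where
$$V_1=\sum_s\Psi D_s^\top D_s\Psi^\top,\qquad V_2=\sum_s(D_sD_s^\top)^2,\qquad V_3=\sum_sD_s\Psi^\top\Psi D_s^\top.$$
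By (5) and (3), $\|V_1\|\le d^2p\,A_J(\phi)$. Hence $[V_1]_q\le d^2p(2n+Hp)$.

For the other two terms, write $D_s^\top=\Theta_s^{1/2}\Theta_s^{-1/2}D_s^\top$ and apply (4):
$$\|V_2\|\le dZ\max_s\|D_s\Theta_sD_s^\top\|\le d^2p(2n+Hp)Z,$$
$$\|V_3\|\le dZ\max_s\|\Psi\Theta_s\Psi^\top\|\le dZ\big(Hdp^2+2n\max_sY_s\big).$$
Here $Y_s=\|\sum_{t\in J}\min(p_{t-s},1)\psi_t\psi_t^\top\|$, and we used $\|\psi_t\|^2\le p$.

Let $\omega_s=\sum_{t\in J}\min(p_{t-s},1)\le dp$. If $\omega_s\le1$, then $Y_s\le p$. Since $\sum_s\omega_s\le dpn$, at most $dT^2$ indices have $\omega_s>1$. For each of these, the weights $\min(p_{t-s},1)$ form a convex combination of indicators of subsets of $J$ of size at most $\lceil\omega_s\rceil\le2dp$. The definition of $\Gamma$ then gives $[Y_s]_{2q}\le\Gamma p$. Consequently $[\max_sY_s]_{2q}\le C\Gamma p$.

Hölder's inequality now yields
$$[V]_q\le C\big((d^2+d\Gamma)np+d^2Hp^2\big).$$
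Both $\Psi$ and $\Psi-2D_s$ have norm at most $\sqrt{np}$. Thus
$$\operatorname{tr}V\le16np\sum_s\|D_s\|_F^2\le16dn^2p^2\le e^{3q}np.$$
Lemma A.1 with $v_0=np$ proves (2).

*Step 4: closing the recursion.* Since $A_J(\phi)\le n+\|X\|$, inequality (2) gives
$$F(p,n)\le n+C\sqrt{q(d^2+d\Gamma)np}+Cd\sqrt{qH}\,p.$$
The arithmetic–geometric mean inequality gives $H\le Cq(d^2+d\Gamma)+Cd\sqrt{qH}$. As $H$ is finite, it follows that $H\le Cq(d^2+d\Gamma)$.

Substituting this bound and taking $n\le2dp$ gives $\Gamma\le Cqd^2+Cqd^{3/2}\sqrt\Gamma$. Hence $\Gamma\le Cq^2d^3$ and $H\le Cq^3d^4$. For $n=T$ and $p\le T/(qd^2)$, inequality (2) becomes
$$[X]_{2q}^2\le Cq^3d^4Tp.$$

Apply this to $\phi/\sqrt\lambda$, with $p=1/\lambda$ and $J=\{1,\dots,T\}$, so that $\|X\|=T\epsilon_\lambda(G_T,G)$. Put $\lambda_0=Cq^3d^4/T$. For each $\lambda\ge\lambda_0$, Markov's inequality gives $\epsilon_\lambda\le\sqrt{\lambda_0/\lambda}$ except with probability $e^{-2q}$. Lemma 2.2(c) needs at most $2T$ values of $\lambda$, and $2Te^{-2q}\le\delta$. ∎

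### A.3 Proofs for Section 4

**Proof of Lemma 4.1.**

*Step 1: the kernel recursion does not amplify errors.* Write
$$f_z(y)=\chi(\alpha y+\beta z+\gamma)=\sum_jc_j(z)y^j.$$
The function $f_1$ is a probability generating function, and $|c_j(z)|\le c_j(1)$ for $|z|\le1$. Let $y_*$ be the least fixed point of $f_1$ in $[0,1]$. By induction, $|Q_n|\le y_*$. For $|x|\le1$ and $|y|\le y_*$,
$$|f_z(x)-f_z(y)|\le|x-y|\sum_{j\ge1}c_j(1)(1+y_*+\dots+y_*^{j-1})\le|x-y|.\tag{6}$$
Indeed, if $y_*<1$, the sum equals $(1-f_1(y_*))/(1-y_*)=1$. If $y_*=1$, it equals $f_1'(1)$, which is at most one because there is no smaller fixed point.

*Step 2: Gaussian representation.* Write the two initial states as normalized standard Gaussian vectors $\xi,\xi'$. Orthonormalize the states in their order of computation, obtaining $e_1,e_2,\dots$. When a state adds no direction, choose a new unit vector orthogonal to the earlier ones as a function of the past. Each $e_j$ is determined by $U,b,\xi,\xi'$ and $We_1,\dots,We_{j-1}$.

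In the Gaussian case, successive conditioning shows that the columns $\sqrt NWe_j$ form a standard Gaussian matrix $Z_0$ independent of $(U,b,\xi,\xi')$. In the Haar case they form $\sqrt N$ times an independent uniform orthonormal frame. We then represent them as $\sqrt NZ_0(Z_0^\top Z_0)^{-1/2}$.

Append to $Z_0$ the columns $b,\xi,\xi'$ and the images under $U$ of an orthonormal basis of the span of the inputs. This gives a standard Gaussian $N\times D$ matrix $Z$, with rows $Z_i$ and $D\le4m+3$.

Let $\mathcal F$ consist of the coordinate functions on $\mathbb R^D$ and the functions $\bar h(\langle c,\cdot\rangle)$ with $\|c\|\le2$. Put $\theta=\varepsilon/(Cm^2\Lambda^3)$. The width assumption gives $N\ge C\theta^{-2}(D\log(5/\theta)+\log(1/\delta))$. With probability at least $1-\delta$, the singular values of $Z/\sqrt N$ then lie in $[1-\theta,1+\theta]$, and
$$\sup_{f,f'\in\mathcal F}\Big|\frac1N\sum_if(Z_i)f'(Z_i)-\mathbb Ef(Z_1)f'(Z_1)\Big|\le C\Lambda^2\theta.\tag{7}$$

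The first assertion is the standard Gaussian singular value bound [19]. For (7), each product has subexponential norm at most $C\Lambda^2$. Bernstein's inequality gives failure probability $2e^{-N\theta^2/C}$ for each pair. Take a union bound over a $\theta$-net of the ball $\|c\|\le2$ with at most $(5/\theta)^D$ points. Extend to the whole ball using $\|Z\|\le2\sqrt N$ and the Lipschitz bound on $\bar h$.

*Step 3: iteration.* Work on this event, and let $\phi_-$ denote the predecessor of $\phi$. Each preactivation in (1) is within $\theta\sqrt N\|c\|$ of $Zc$ for a coefficient vector $c$. These vectors have no component on the columns $\xi,\xi'$, and they satisfy
$$\langle c,c'\rangle=\alpha\langle\phi_-,\phi'_-\rangle+\beta z_0+\gamma.$$
As long as the predecessors have norm at most 2, (7) gives
$$\langle\phi,\phi'\rangle=\mathbb E_\zeta\,\bar h(\langle c,\zeta\rangle)\bar h(\langle c',\zeta\rangle)+O(\Lambda^2\theta),\qquad\zeta\sim\mathcal N(0,I_D).\tag{8}$$
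It also shows that an initial state has inner product $O(\Lambda^2\theta)$ with every other state.

The number $\|c\|$ lies between $1$ and $\|\phi_-\|$. By Assumption 2.1(3), $\mathbb E_\zeta\bar h(\langle c,\zeta\rangle)^2$ lies between $1$ and $\|c\|^2$. Thus (8) gives
$$|\|\phi\|^2-1|\le|\|\phi_-\|^2-1|+C\Lambda^2\theta.$$
Inductively, all squared norms are within $Cm\Lambda^2\theta\le1/2$ of one.

Normalizing the predecessors therefore changes $c$ and $c'$ by $O(m\Lambda^2\theta)$. If $\omega$ and $\omega_-$ are the cosines between the states and between their predecessors, (8) becomes
$$\omega=f_{z_0}(\omega_-)+O(m\Lambda^3\theta).$$
After $n$ backward steps, one of the two states is initial and the cosine is $Q_0+O(\Lambda^2\theta)$. By (6) the errors add without amplification. Their total is $O(m^2\Lambda^3\theta)$, which is at most $\varepsilon$. ∎

**Proof of Lemma 4.2.** Consider a branching process with one individual in generation zero. Each individual makes $j$ trials with probability $a_j$. Each trial produces a child, a mark or nothing, with probabilities $\alpha,\beta,\gamma$. Let $n_k$ count the marks made in generation $k$, let $S=\{k:n_k\ge1\}$, and let $\tau$ be the first empty generation. Induction gives
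$$Q_n(z)=\mathbb E\Big[\mathbf 1_{\{\tau\le n\}}\prod_kz_k^{n_k}\Big].$$
Define $K$ by replacing the indicator with $\mathbf 1_{\{\tau\le t_0,\,|S|\le d\}}$. It is the kernel of a filter with one block $\bigotimes_{k\in S}u_{t-k}^{\otimes n_k}$ for each sequence $(n_k)$, scaled by the square root of its coefficient. This filter has order $d$ and mass at most one. Moreover,
$$|Q_n-K|\le\mathbb P(\tau>t_0,\ |S|\le d)+\mathbb E\Big[\mathbf 1_{\{\tau\le n,\,|S|>d\}}\prod_{k\in S}|z_k|\Big].$$

Since $z\bar h(z)\ge0$, Cauchy–Schwarz on each half-line gives $a_0=(\mathbb E\bar h(\zeta))^2\le1/2$. Each nonempty generation therefore makes a mark with conditional probability at least $\beta/2$. Iterating,
$$\mathbb E\big[\mathbf 1_{\{\tau>t_0\}}2^{-|S\cap[0,t_0)|}\big]\le(1-\beta/4)^{t_0}.$$
This bounds the first term by $2^de^{-\beta t_0/4}$. The mean number of children is $\alpha\chi'(1)=\alpha\,\mathbb E\bar h'(\zeta)^2\le g^2$, so that term is also at most $g^{2t_0}$.

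Call the second term $\mathrm{Rem}$. For one input stream and times $t>t'$, we have $z_k=\langle u_{t-k},u_{t'-k}\rangle$. For the least $k\in S$, the input $u_{t-k}$ is later than all others in the product and occurs only once. Conditioning on its past bounds its factor by $\sqrt{1-\eta}$. Repeating this gives $\mathbb E\prod_{k\in S}|z_k|\le(1-\eta)^{|S|/2}$. For independent streams, first condition on one of them and argue in the same way. ∎

**Proof of Theorem 4.3.** Take $n=\lceil T^2\ell\rceil$ further runs of the same network, with independent inputs and initial states. Use their states of age $t_0+1$ as test vectors, and call their empirical second moment $\widehat G$.

The event
$$\mathcal E=\{\|W\|\le3,\ \|U\|\le3\sqrt N,\ \|b\|\le3\sqrt N\}$$
fails with probability at most $3e^{-N/2}$. On it, (1) bounds all possible test vectors by $R_0=(9\Lambda)^{t_0+1}$.

Conditionally on the inputs, apply Lemma 4.1 to each pair of runs, with $m=T+t_0$, $\varepsilon=1/T$ and failure probability
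$$\delta'=\frac{\delta}{10R_0^2(T+n)^2}.$$
The assumed width is sufficient because $t_0\ge\ell$ and $\log(1/\delta')\le Ct_0\log(9\Lambda)$.

Let $G^\circ$ be defined like $G$, with the extra factor $\mathbf 1_{\{\|\phi_1\|\le2\}}$. Then $\mathbb E[\mathbf 1_{\mathcal E}\|G-G^\circ\|]\le R_0^2\delta'$. Thus $\|G-G^\circ\|\le1/T$ on $\mathcal E$, except with probability $\delta/10$.

For $n$ i.i.d. vectors of norm at most 2, the empirical second moment has expected Hilbert–Schmidt error at most $4/\sqrt n$. By the bounded differences inequality, the error is at most $C\sqrt{\ell/n}\le C/T$, except with probability $\delta/10$. Apply this to the truncated test vectors, conditionally on the weights. On the event of Lemma 4.1 truncation changes none of them, so Lemma 2.2(a) gives
$$\Delta(\widehat G,G)\le C/\sqrt T.\tag{9}$$

Next apply Lemma 4.2 with $d=\lceil C\ell/\eta\rceil$. The washout condition makes its deterministic term at most $1/T$. Markov's inequality and a union bound make $\mathrm{Rem}\le1/T$ for all pairs, except with probability $\delta/10$.

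All off-diagonal inner products among the $T+n$ states are now within $3/T$ of those of the filter evaluated on the same inputs. Here we extend each input stream indefinitely into the past. Marking the filter's second moments by a superscript $K$, Lemma 2.2(d) gives
$$\Delta(G_T,\widehat G)\le\Delta(G_T^K,G^K)+\Delta(G^K,\widehat G^K)+C/\sqrt T.$$
The middle term is at most $C/\sqrt T$ by the argument for (9). By Theorem 3.1, the first is at most $\sqrt{C\eta^{-4}\ell^7/T}$, except with probability $\delta/10$. Adding (9) and the failure probabilities completes the proof. ∎

**Proof of Theorem 4.4.** The claim is a discrepancy bound for the augmented features $(\phi_t,y_t/\sqrt M)$. Work on $\mathcal E$. The update is $g$-Lipschitz and preserves the ball of radius $R=6\Lambda/\kappa$. Our choice of $M$ gives $(1+R)g^M\le T^{-1/2}$.

Replace $\phi_t$ by the state started from zero at time $t-M$, and replace $y_t$ by a $[-1,1]$-valued approximation using the last $M$ inputs. Call the resulting augmented vector $\Phi_t$, and let $\Sigma$ be its second moment given the weights. Then $\|\Phi_t\|\le2R$. By Lemma 2.2(b), the replacement changes the discrepancy by at most $C/\sqrt T$.

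*Step 1: short intervals.* For an interval $B$ of length $n\le\min(M,T)$, put $S_B=\sum_{t\in B}\Phi_t\Phi_t^\top$. Call $B$ *good* if
$$\Delta(S_B/n,\Sigma)^2\le L_1/n,\qquad L_1=C\eta^{-4}\ell^7.$$
Apply Theorem 4.3 with length $n$, washout $M$ and failure probability $e^{-10\ell}$. Its states are within $2/\sqrt T$ of the truncated states. The appended coordinate has size at most $M^{-1/2}\le n^{-1/2}$. Lemma 2.2(b) therefore gives $\mathbb P(\mathcal E\cap\{B\text{ is not good}\})\le e^{-10\ell}$. This proves the theorem if $T\le M$.

*Step 2: long intervals.* Let $T>M$, so that $R\le6\Lambda T$. Divide $\{1,\dots,T\}$ into consecutive intervals $B_j$ of lengths $n_j=M$, with the last possibly shorter. By Markov's inequality, outside a set of weights of probability $\delta/4$, all intervals are good with conditional probability at least $1-e^{-6\ell}$. Fix such weights.

Let $\lambda\ge\lambda_0:=C\ell L_1/T$ and $p=L_1/\lambda$. Define
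$$X_j=\mathbf 1_{\{B_j\text{ good}\}}(\Sigma+\lambda)^{-1/2}(S_{B_j}-n_j\Sigma)(\Sigma+\lambda)^{-1/2}.$$
Without the indicator these matrices are centered. Hence
$$\sum_j\|\mathbb EX_j\|\le4R^2Te^{-6\ell}/\lambda\le1/\lambda\le\sqrt{pT}.$$

By Lemma 2.2(c), every eigenvalue $x$ of $X_j$ satisfies $|x|\le\sqrt{n_jp}+p$. Also $x\ge-n_j$. Considering $n_j\ge p$ and $n_j<p$ separately gives
$$X_j^2\preceq4p(X_j+2n_jI).\tag{10}$$

The $X_j$ with even indices are independent, since they use disjoint inputs. Apply Lemma A.1 to their centered sum $X$, with $q=\lceil C\ell\rceil$ and $v_0=pT$. The trace condition follows from $\operatorname{tr}V\le(16R^2T/\lambda)^2$ and $\lambda\ge1/T$.

Since $V\preceq2\sum_j(X_j^2+X_j'^2)$, where the $X_j'$ are independent copies, (10) gives
$$[X]_{2q}^2\le Cqp\,([X]_{2q}+T).$$
Choose the constant in $\lambda_0$ so that $qp\le T$. Then $[X]_{2q}\le C\sqrt{qpT}$. The same bound holds for odd indices.

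When all intervals are good, it follows that $\epsilon_\lambda(T^{-1}\sum_t\Phi_t\Phi_t^\top,\Sigma)\le\sqrt{\lambda_0/\lambda}$, except with probability $2e^{-2q}$. Since $\|\Sigma\|\le4R^2$, Lemma 2.2(c) needs only $O(\ell)$ values of $\lambda$. A union bound finishes the proof. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 5.1.** From $\Delta^2\le\lambda$ we obtain $G\preceq2(G_T+\lambda)$ and $G+\lambda\preceq3(G_T+\lambda)$. The squared bias is
$$\lambda^2\|(G_T+\lambda)^{-1}w_\star\|_G^2\le2\lambda\|w_\star\|^2.$$
The variance is at most
$$\frac{\sigma_\xi^2}T\operatorname{tr}\big[G(G_T+\lambda)^{-1}\big]\le\frac{3\sigma_\xi^2}T\operatorname{tr}\big[G(G+\lambda)^{-1}\big].\qquad∎$$

**Proof of Corollary 5.2.** Let $\Sigma_T$ and $\Sigma$ now be the empirical and stationary second moments of $(\phi_t,y_t/\sqrt M)$. Lemma 2.2(c) gives
$$\epsilon_\lambda(\Sigma_T,\Sigma)\le\varepsilon:=2\sqrt{\mathcal L/(\lambda T)}\le1/2.$$
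Let $w_\lambda$ minimize $\mathcal R_\lambda$, and put $e=\widehat w-w_\lambda$ and $a=(-w_\lambda,\sqrt M)$. Then
$$\|a\|_{\Sigma+\lambda}^2=\mathcal R_\lambda(w_\lambda)+\lambda M\le1+\lambda M.$$
By the normal equations, $(G_T+\lambda)e$ is the first block of $(\Sigma_T-\Sigma)a$. Taking the inner product with $e$ gives
$$\tfrac12\|e\|_{G+\lambda}^2\le\|e\|_{G_T+\lambda}^2\le\varepsilon\,\|e\|_{G+\lambda}\sqrt{1+\lambda M}.$$
The excess risk equals $\|e\|_{G+\lambda}^2$, which is therefore at most $4\varepsilon^2(1+\lambda M)$. ∎

**Proof of Proposition 5.3.** Let $p=\lceil4\kappa T\rceil\le5\kappa T$, and draw symbols uniformly from $\{1,\dots,pm\}$. A symbol $s\le p$ sets the state to the basis vector $e_s\in\mathbb R^p$. Any other symbol multiplies the state by $1-\kappa$. Use the state itself as the feature vector. Its stationary second moment is
$$G=\frac{\kappa}{1-(1-\kappa)^3}\,\frac Ip\succeq\frac I{3p}.$$
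On average the trajectory visits at most $1+\kappa T\le p/2$ coordinate axes.

Draw $w_\star$ uniformly from $\{\pm p^{-1/2}\}^p$. Its signs on the unvisited axes are independent of the data. Each such axis contributes at least $1/(3p^2)$ to the expected risk of any predictor. The total is at least $1/(6p)\ge1/(30\kappa T)$. ∎

## B Extension: Markov Inputs

**Proposition B.1.** *Let the inputs be a stationary Markov chain on the unit sphere with kernel $P$. Suppose that, for all $u$,*
$$P(u,\cdot)\ge\vartheta\,\nu_0\qquad\text{and}\qquad\Big\|\int ww^\top P(u,dw)\Big\|\le1-\eta,$$
*where $\nu_0$ is a probability measure and $\vartheta,\eta>0$. Then Theorem 4.3 holds with $\ell=\log(e\Lambda T/(\eta\vartheta\delta))$ and with the bound $C(\eta\vartheta)^{-4}\ell^{11}/T$.*

*Proof.* Lemma 4.1 concerns fixed inputs, and Lemma 4.2 uses only the conditional second moment bound. It remains to justify the application of Theorem 3.1.

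Realize the chain by i.i.d. random maps, each constant with probability at least $\vartheta$. Let $\bar u_t$ be the image of a fixed point under the last $k=\lceil C\ell/\vartheta\rceil$ maps. Then $\mathbb P(\bar u_t\ne u_t)\le e^{-\vartheta k}$.

Evaluating the filter on $\bar u$ changes it by at most $4de^{-\vartheta k}$ in mean square. By Markov's inequality and Lemma 2.2(b), the discrepancy changes by at most $T^{-1/2}$, except with probability $\delta/10$. The new filter has order $dk$ in the i.i.d. maps and mass at most one, so Theorem 3.1 applies. ∎
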